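# Under-Relaxation Enlarges the Convergence Domain of the Geman–Yang Algorithm for Potentials With Curvature of Bounded Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—For potentials with a $(1/\hat a)$-Lipschitz derivative, Allain, Idier, and Goussard proved that the half-quadratic algorithm of Geman and Yang (GY) converges when its relaxation factor $\theta$ and its scale $a$ satisfy $\theta<2$ and $\theta a<2\hat a$. We extend this domain to include a dual relaxation factor $\beta$. If the second derivative of the potential has bounded variation and $\theta,\beta\le1$, the admissible scale is of order $\hat a(\theta+\beta)^{2/3}/(\theta\beta)$, for every criterion bounded from below and every initial point. For each edge-preserving potential of this class, no larger order is valid for all criteria. For convex potentials of the class, a constant tuning improves the asymptotic rate from at best $1-2/\kappa$ to $1-c\,\kappa^{-3/4}$, where $\kappa$ is the condition number at a nondegenerate minimizer. Under strong convexity, the same exponent holds globally, with a global condition number.**

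***Index Terms*—Bounded variation, convergence domain, convergence rate, half-quadratic (HQ) algorithms, heavy-ball method, under-relaxation.**

## I. Introduction

Edge-preserving image restoration and robust regression lead to the minimization of criteria of the form

$$J(x)=x^tQx-2q^tx+\sum_{i=1}^I\phi(\delta_i),\qquad \delta_i=[V^tx-w]_i, \tag{1}$$

where $x\in\mathbb R^N$, $Q$ is symmetric positive semidefinite, and $V$ is an $N\times I$ matrix. The GY algorithm [2] solves this problem through a sequence of linear systems that share one matrix. It has three constant parameters: a scale $a$, a primal relaxation factor $\theta$, and a dual relaxation factor $\beta$.

Let $\phi'$ be $(1/\hat a)$-Lipschitz. Convergence for $a<\hat a$ was established by convex analysis in [3], and rates were studied in [4]. For $\beta=1$, Allain, Idier, and Goussard [1, Prop. 7] obtained the larger domain

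$$\Gamma_{\rm e}=\{(\theta,a):0<\theta<2,\ 0<a<2\hat a/\theta\}. \tag{2}$$

They set aside $\beta<1$, which appeared in practice to slow the algorithm down [1, footnote 1]. Later work, such as [5], used the Kurdyka–Łojasiewicz inequality to treat nonisolated stationary points.

We show that taking *both* factors small permits a much larger scale and gives a faster algorithm. The only additional hypothesis for convergence is that $\phi''$ has bounded variation, as it does for the Huber, hyperbolic, and Geman–McClure potentials. There are three results.

1. An explicit convergence domain in $(\theta,\beta,a)$, which does not require convexity and whose section $\beta=1$ is exactly $\Gamma_{\rm e}$. For $\theta=\beta\to0$, it allows $a/\hat a$ of order $\theta^{-4/3}$ instead of $\theta^{-1}$.
2. A converse for *each* edge-preserving potential of the class: for $\theta,\beta\le1$, the bound on $a$ is optimal up to a constant among bounds valid for all criteria (1).
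3. For convex potentials, asymptotic and global rates in which the condition number appears with exponent $3/4$ instead of $1$.

The following is assumed throughout.

**(H)** $\phi$ is $C^1$ with a $(1/\hat a)$-Lipschitz derivative, $Q+VV^t$ is invertible, and $J$ is bounded from below.

Section II describes the algorithm and the closest earlier results. Section III deals with the convergence domain and Section IV with the convergence speed. Section V concludes, and the proofs are gathered in the Appendix.

## II. Studied Algorithm: Two Standpoints

### A. Half-Quadratic Scheme

Let $B^a=2Q+VV^t/a$. From an initial pair $(x^{(0)},\ell^{(0)})$, the relaxed GY scheme [1, (10), (14)] computes

$$\begin{aligned}
\ell_i^{(k+1)}&=(1-\beta)\ell_i^{(k)}+\beta\big(\delta_i^{(k)}-a\phi'(\delta_i^{(k)})\big),\\
x^{(k+1)}&=(1-\theta)x^{(k)}+\theta\hat x^{(k+1)},
\end{aligned}\tag{3}$$

where $\hat x^{(k)}=(B^a)^{-1}\big(2q+V(\ell^{(k)}+w)/a\big)$ for all $k\ge0$. We take $a>0$ and $\theta,\beta\in(0,2)$, and we set

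$$m=(1-\theta)(1-\beta)\in(-1,1).$$

### B. Heavy-Ball Standpoint

For linear systems, it is classical that two-block relaxation amounts to a second-order iteration [7]. The same elimination applies to (3).

*Lemma 1:* For $k\ge1$,

$$x^{(k+1)}=x^{(k)}+m\big(x^{(k)}-x^{(k-1)}\big)-\theta\beta\,(B^a)^{-1}\nabla J(x^{(k)}). \tag{4}$$

This also holds for $k=0$ if $x^{(-1)}$ satisfies $x^{(0)}=(1-\theta)x^{(-1)}+\theta\hat x^{(0)}$.

*Proof:* See Appendix A. ∎

Thus (3) is a preconditioned heavy-ball method [6] with momentum $m$. The product of its stepsize and of the Lipschitz bound on the gradient is

$$h=\theta\beta\max\{1,a/\hat a\}. \tag{5}$$

For $m\ge0$, the standard convergence condition on nonconvex criteria is $h<2(1-m)$ [8], [9]. Convex criteria are studied in [10], and [11] characterizes convergence on the class of smooth strongly convex functions.

On these classes, $h$ cannot exceed the order $1-m$. Goujaud, Taylor, and Dieuleveut [12] constructed planar cycles that rule out acceleration, even when the Hessian is Lipschitz. Scalar cycles followed in [13]. They exist whenever $12(1-m)\le h<2(1+m)$ and the condition number $\kappa$ is at least $24$ [14, App. F]. Every scalar function has the form (1), so this obstruction applies to the GY scheme under (H) alone. In dimension two or more, the best worst-case heavy-ball rate is $1-(8+o(1))/\kappa$ [15]. Faster rates are obtained in [16] under higher-order regularity together with a bound on the initial error.

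We reach $h$ of order $(1-m)^{2/3}$ from arbitrary initial points. The proof uses the fact that the nonquadratic part of (1) is a sum of functions of one variable.

## III. New Convergence Results

### A. Preliminary Results

*Definition 1:* Suppose that $\phi''$ agrees almost everywhere with a function of bounded variation on $\mathbb R$. Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition of the measure $d\phi''$. The *curvature variation* of $\phi$ is

$$\nu=\hat a\,\max\{\mu_+(\mathbb R),\mu_-(\mathbb R)\}.$$

Otherwise, $\nu=\infty$. We write $\bar\nu=\max\{1,\nu\}$.

The curvature variation is finite whenever $\phi''$ has finitely many monotone pieces, and jumps are allowed. If $\phi$ is convex and even, with $\phi''$ nonincreasing on $\mathbb R^+$, then $\nu\le1$. This covers the Huber function and $\sqrt{u^2+s^2}$ for every $s>0$. With the largest valid $\hat a$, the nonconvex potentials $\log(1+u^2)$ and $u^2/(1+u^2)$ have $\nu=5/4$ and $\nu=3/2$, respectively.

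The quantity to be controlled is the error of the trapezoidal rule,

$$E(u,u')=\phi(u')-\phi(u)-\tfrac12\big(\phi'(u)+\phi'(u')\big)(u'-u).$$

Its use in the analysis of momentum methods is known; see, e.g., [17], where it is bounded through the continuity of the Hessian. The next lemma bounds it by a difference that nearly telescopes along a sequence with slowly varying increments.

*Lemma 2:* If $\nu<\infty$, there is a function $S$ on $\mathbb R^2$ such that $S(u,0)=0$ and, for all $u,v,v'$,

$$E(u,u+v)\le S(u,v)-S(u+v,v), \tag{6}$$

$$|S(u,v)-S(u,v')|\le\frac{\nu}{16\hat a}\,|v-v'|\,(|v|+|v'|). \tag{7}$$

*Proof:* See Appendix B. ∎

### B. Convergence Analysis for the GY Algorithm

Define

$$\xi=\sqrt{\frac{h}{2(1+m)}},\qquad \nu_a=\nu\min\{1,a/\hat a\},$$

$$\chi=(1-|m|)(1-\xi^2)-\max\{m,0\}\,\nu_a\,\xi^3, \tag{8}$$

with the convention $0\cdot\infty=0$. The new domain is

$$\Gamma_\nu=\{(\theta,\beta,a)\in(0,2)^2\times(0,\infty):\chi>0\}.$$

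*Proposition 1:* Assume (H), and let $(\theta,\beta,a)\in\Gamma_\nu$. The following holds for every initial pair.

a) The series $\sum_k|x^{(k+1)}-x^{(k)}|^2$ and $\sum_k|\nabla J(x^{(k)})|^2$ converge.

b) If $J$ is coercive, the iterates are bounded and their accumulation points are stationary. If the stationary points are also isolated, the iterates converge.

c) If $J$ is convex and has a minimizer, the iterates converge to a minimizer.

*Proof:* See Appendix C. ∎

For $\beta=1$, we have $m=0$, and $\chi>0$ reads $\theta\max\{1,a/\hat a\}<2$. This is (2), with no restriction on $\nu$. For $\theta=\beta\to0$ and $0<\nu<\infty$, the bound on the scale is equivalent to

$$\hat a\,(16/\nu)^{2/3}\,\theta^{-4/3}.$$

For example, take $\nu=1$ and $\theta=\beta=0.01$. Then $a=2800\,\hat a$ is admissible. The condition of [8] stops at $398\,\hat a$, and at $2388\,\hat a$ the cycles of [14] already exist for potentials of unrestricted curvature variation.

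### C. Sharpness of the Domain

We call $\phi$ *edge-preserving* if it is nonconstant, bounded from below, and $\phi'(u)/u\to0$ as $|u|\to\infty$. A triple $(\theta,\beta,a)$ is *safe for $\phi$* if $\nabla J(x^{(k)})\to0$ for every initial pair and every criterion (1) that is built on $\phi$ and satisfies (H).

*Proposition 2:* Let $\phi$ be edge-preserving, with a $(1/\hat a)$-Lipschitz derivative and $\nu<\infty$. There is a constant $C_\phi$ with the following property. If $\theta,\beta\in(0,2)$ and

$$\theta\beta\,a/\hat a\ge C_\phi(1-m)^{2/3}, \tag{9}$$

then there is a criterion (1) satisfying (H), with $N\le2$, $Q=0$, and $q=0$, on which (3) has a periodic orbit $(x^{(k)})$ of nonstationary points.

*Proof:* See Appendix D. ∎

The number $I$ of terms in this criterion depends on the parameters. The orbits are regular polygons, as in [12]. Here, however, the potential is prescribed, and only $V$ and $w$ are chosen.

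*Corollary 1:* Let $\phi$ be as in Proposition 2, let $\theta,\beta\in(0,1]$, and put

$$A(\theta,\beta)=\hat a\,\frac{(\theta+\beta-\theta\beta)^{2/3}}{\theta\beta}.$$

The triple $(\theta,\beta,a)$ is safe for $\phi$ if $a\le A(\theta,\beta)/\bar\nu$. It is not safe if $a\ge C_\phi A(\theta,\beta)$.

*Proof:* See Appendix E. ∎

## IV. Convergence Speed

In this section, (H) holds, $\phi$ is convex, $\nu<\infty$, and $x^\star$ is a minimizer of $J$. For $\kappa\ge1$, consider the tuning

$$a=\kappa\hat a,\qquad \theta=\beta=(2\bar\nu)^{-1/2}\kappa^{-3/4}. \tag{10}$$

It gives $\theta\le1-m\le2\theta$ and $h=1/(2\bar\nu\sqrt\kappa)$. Hence $\xi^2\le h/2\le1/4$ and $\nu\xi^3\le\bar\nu(h/2)^{3/2}\le\theta/4$. Therefore

$$h\le\tfrac12,\qquad \nu h\le\tfrac12,\qquad \chi\ge\tfrac12(1-m). \tag{11}$$

In particular, the tuning belongs to $\Gamma_\nu$ for every $\kappa\ge1$, so a poor choice of $\kappa$ does not endanger convergence.

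### A. Asymptotic Convergence Factors

Let $\phi$ be $C^2$ near each $[V^tx^\star-w]_i$, and let $H=\nabla^2J(x^\star)$ be positive definite. Denote by $\sigma$ the largest modulus of the roots of

$$\zeta^2-(1+m-\theta\beta\lambda)\zeta+m=0, \tag{12}$$

as $\lambda$ ranges over the eigenvalues of $(B^a)^{-1}H$. This is the spectral radius of the linearization of (4). When $\sigma<1$, it is the root-convergence factor [19, Th. 10.1.4]. For $\beta=1$, it equals the factor $\sigma_{\rm GY}$ of [1].

Let $\hat\lambda\in(0,1]$ be the smallest eigenvalue of $(B^{\hat a})^{-1}H$. We regard $1/\hat\lambda$ as the condition number at $x^\star$.

*Proposition 3:* Under these assumptions, the following holds.

a) If $\beta=1$ and $(\theta,a)\in\Gamma_{\rm e}$, then $\sigma>1-2\hat\lambda$.

b) With (10) and $\kappa=1/\hat\lambda$, the iterates converge to $x^\star$ from every initial pair, and

$$\sigma\le1-\frac{\hat\lambda^{3/4}}{4\sqrt{2\bar\nu}}.$$

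c) If $\phi$ is also edge-preserving and $Q=0$, every triple that is safe for $\phi$ gives $\sigma\ge1-(2C_\phi\hat\lambda)^{3/4}$.

*Proof:* See Appendix F. ∎

Assertions a) and b) concern the same criterion. The gain over all of $\Gamma_{\rm e}$ therefore occurs on every sufficiently ill-conditioned problem of this type, and not only in the worst case.

### B. Global Bounds

The exponent $3/4$ is not confined to a neighborhood of the solution. Write $\Delta_k=J(x^{(k)})-J(x^\star)$.

*Proposition 4:* Under the assumptions stated at the start of this section, run (3) with the tuning (10), any $\ell^{(0)}$, and $x^{(0)}=\hat x^{(0)}$.

a) If $J(x)-|V^tx|^2/(2\kappa\hat a)$ is convex, then for all $k\ge0$,

$$\Delta_k\le12\left(1-\frac{\kappa^{-3/4}}{12\sqrt{2\bar\nu}}\right)^k\Delta_0 .$$

b) If $|V^t(x-x^\star)|\le R$ whenever $J(x)-J(x^\star)\le4\Delta_0$, then for all $k\ge0$,

$$\Delta_k\le8\left(1-\frac{\kappa^{-3/4}}{8\sqrt{2\bar\nu}}\right)^k\Delta_0+\frac{4R^2}{\kappa\hat a}.$$

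*Proof:* See Appendix G. ∎

The proof also gives the rate in a) for an arbitrary initial pair, with another prefactor.

### C. Computation Burden

An iteration of (3) costs one vector combination more than an iteration with $\beta=1$. The matrix $B^a$ is still factorized only once.

For $Q\succ0$ and $\phi(u)=\sqrt{u^2+s^2}$, Proposition 4a) applies with $\hat a=s$ and $\kappa=\max\{1,\lambda_{\max}(Q^{-1}VV^t)/(2s)\}$. For fixed $Q$ and $V$ and small $s$, a relative accuracy $\varepsilon$ is reached in $O(s^{-3/4}\log(1/\varepsilon))$ iterations.

If $J$ is coercive but not strongly convex, Proposition 4b) applies with $\kappa=\max\{1,8R^2/(\hat a\varepsilon)\}$. An accuracy $\varepsilon$ is then reached in $O(\varepsilon^{-3/4}\log(1/\varepsilon))$ iterations.

These statements concern the GY scheme itself. Other algorithms, such as Nesterov's [18], attain the exponent $1/2$ on convex problems.

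## V. Conclusion

When $\phi''$ has bounded variation, under-relaxing both blocks of the GY scheme changes the order of the admissible scale. For $\theta,\beta\le1$, Corollary 1 determines this order for each edge-preserving potential of the class. For convex potentials, the exponent of the condition number drops from $1$ to $3/4$. Proposition 3c) shows that safe constant tunings cannot lower it further in general.

The best constant in Corollary 1 is not determined here, and no optimality of $\Gamma_\nu$ is claimed when both factors exceed one. Moreover, sharpness refers to guarantees valid for all criteria. A particular pair $(Q,V)$ may tolerate a larger scale.

## Appendix

The Euclidean norm is written $|\cdot|$. In Appendices C and G, we also use $\langle y,z\rangle=y^tB^az$ and the associated norm $\|\cdot\|$. Note that $|V^tz|^2\le a\|z\|^2$.

### A. Proof of Lemma 1

Since $\nabla J(x)=2Qx-2q+V(\phi'(\delta_i))_i$, the first line of (3) gives

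$$\hat x^{(k+1)}=(1-\beta)\hat x^{(k)}+\beta\big(x^{(k)}-(B^a)^{-1}\nabla J(x^{(k)})\big).$$

Multiply by $\theta$, and substitute $\theta\hat x^{(j)}=x^{(j)}-(1-\theta)x^{(j-1)}$ for $j=k$ and $j=k+1$. This yields (4), because $2-\theta-\beta+\theta\beta=1+m$.

### B. Proof of Lemma 2

For $u<u'$, two integrations by parts give

$$E(u,u')=-E(u',u)=-\frac12\int_{(u,u')}(t-u)(u'-t)\,d\mu(t). \tag{13}$$

The integrand lies between $0$ and $(u'-u)^2/4$. Put

$$\Theta_\pm(u)=\mu_\pm((-\infty,u])-\tfrac12\mu_\pm(\mathbb R),\qquad S(u,v)=\tfrac18\big(\Theta_+(u)\,v_-^2-\Theta_-(u)\,v_+^2\big),$$

where $v_\pm=\max\{\pm v,0\}$. By (13),

$$E(u,u+v)\le\begin{cases}\frac18v^2\mu_-((u,u+v])&\text{if }v\ge0,\\[2pt] \frac18v^2\mu_+((u+v,u])&\text{if }v<0.\end{cases}$$

In both cases, the right side equals $S(u,v)-S(u+v,v)$, which proves (6). Inequality (7) follows from $|\Theta_\pm|\le\nu/(2\hat a)$ and

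$$|v_+^2-(v'_+)^2|+|v_-^2-(v'_-)^2|\le|v-v'|(|v|+|v'|).$$

### C. Proof of Proposition 1

*1) Notation.* Write $x_k=x^{(k)}$, $z_k=x_{k+1}-x_k$, and $f=\theta\beta(J-\inf J)$. The gradient of $f$ for $\langle\cdot,\cdot\rangle$ is $\theta\beta(B^a)^{-1}\nabla J$. It is $h$-Lipschitz, because

$$|y^t(\nabla J(x+z)-\nabla J(x))|\le2|y^tQz|+\frac{|V^ty|\,|V^tz|}{\hat a}\le\max\{1,a/\hat a\}\,\|y\|\,\|z\|.$$

Let $f_k$ and $g_k$ be the value and the gradient of $f$ at $x_k$. Put

$$p_k=\frac{z_k+z_{k-1}}2,\qquad d_k=\frac{z_k-z_{k-1}}2,\qquad n_k^2=\|p_k\|^2+\|d_k\|^2=\frac{\|z_k\|^2+\|z_{k-1}\|^2}2 .$$

Then $\|z_k\|+\|z_{k-1}\|\le2n_k$, and (4) reads

$$g_k=mz_{k-1}-z_k=-(1-m)p_k-(1+m)d_k. \tag{14}$$

*2) Two bounds on the increment of $f$.* The descent lemma gives

$$f_{k+1}-f_k\le\langle g_k,z_k\rangle+\tfrac h2\|z_k\|^2. \tag{15}$$

If $\nu<\infty$, let $\mathcal S(x,z)=\theta\beta\sum_iS([V^tx-w]_i,[V^tz]_i)$. The trapezoidal rule is exact for the quadratic part of $J$, so (6) gives

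$$f_{k+1}-f_k\le\tfrac12\langle g_k+g_{k+1},z_k\rangle+\mathcal S(x_k,z_k)-\mathcal S(x_{k+1},z_k). \tag{16}$$

We have $\theta\beta\nu a/\hat a=\nu_ah$. Thus (7) and the Cauchy–Schwarz inequality yield

$$|\mathcal S(x,z)|\le\frac{\nu_ah}{16}\|z\|^2,\qquad |\mathcal S(x_k,z_k)-\mathcal S(x_k,z_{k-1})|\le\frac{\nu_ah}4\|d_k\|\,n_k. \tag{17}$$

*3) Lyapunov function.* Let $\tau\in[0,1)$ and $u=1-\tau$. Define

$$\mathcal L_k=f_k-\frac\tau2\langle g_k,z_{k-1}\rangle+\tau\mathcal S(x_k,z_{k-1})+\frac{1+m+u(1-m-h)}4\|z_{k-1}\|^2. \tag{18}$$

When $\tau=0$, the terms involving $\mathcal S$ or $\nu_a$ are omitted.

Add $u$ times (15) to $\tau$ times (16). In the resulting bound on $\mathcal L_{k+1}-\mathcal L_k$, the terms containing gradients reduce to $\langle g_k,p_k+ud_k\rangle$. Now use (14) and the identities

$$\|z_k\|^2=n_k^2+2\langle p_k,d_k\rangle,\qquad \|z_k\|^2-\|z_{k-1}\|^2=4\langle p_k,d_k\rangle.$$

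The terms in $\langle p_k,d_k\rangle$ cancel. With (17) and $h=2(1+m)\xi^2$, we obtain

$$\mathcal L_{k+1}-\mathcal L_k\le-(1-m)\|p_k\|^2-u(1+m)\big(\|d_k\|^2-\xi^2n_k^2\big)+\frac{\tau\nu_ah}4\|d_k\|\,n_k. \tag{19}$$

Next, apply the descent lemma from $x_k$ to $\tilde x_k=x_k-\frac\tau2z_{k-1}$. Together with (17) and $u+\tau^2/2=(1+u^2)/2$, it gives

$$\mathcal L_k\ge f(\tilde x_k)+b\|z_{k-1}\|^2,\qquad 4b=1+m+u(1-m)-\frac h2(1+u^2)-\frac{\tau\nu_ah}4. \tag{20}$$

*4) Choice of $\tau$.* Observe that $\chi>0$ implies $\xi<1$. We show that $\tau$ can be chosen so that

$$\mathcal L_{k+1}-\mathcal L_k\le-\chi n_k^2\qquad\text{and}\qquad b>0. \tag{21}$$

If $m\le0$, take $\tau=0$. Since $1-m\ge1+m$, the right side of (19) is at most $-(1+m)(1-\xi^2)n_k^2=-\chi n_k^2$. Also, $4b=2-h>0$.

If $m>0$, then $\nu<\infty$. Set

$$\epsilon=\frac{1-m}{1+m},\qquad \tau=\frac{1-\epsilon}{1+\nu_a\xi/4},\qquad \eta=\frac{\tau\nu_a\xi}4.$$

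Then $u=\epsilon+\eta$ and $\tau\nu_ah/4=2(1+m)\xi\eta$. The right side of (19), divided by $1+m$, equals

$$-\big[\epsilon(1-\xi^2)-2\eta\xi^2\big]n_k^2-\eta\big(\|d_k\|-\xi n_k\big)^2.$$

Since $(1+m)\tau\le2m$, we have $2(1+m)\eta\xi^2\le m\nu_a\xi^3$. Hence

$$\epsilon(1-\xi^2)-2\eta\xi^2\ge\frac{\chi}{1+m}>0, \tag{22}$$

which proves the first part of (21).

For the second part, write

$$\frac{4b}{1+m}=\big[1-\xi^2-2\xi\eta\big]+u\big[\epsilon(1-\xi^2)-\eta\xi^2\big].$$

The second bracket is positive by (22). If $\xi\ge\epsilon$, then (22) gives $2\xi\eta<1-\xi^2$. If $\xi<\epsilon$, then $\eta\le1-\epsilon<1-\xi$, so that $2\xi\eta\le2\xi(1-\xi)\le1-\xi^2$. In both cases the first bracket is nonnegative, and $b>0$.

*5) Conclusion.* By (20) and (21), $\sum_{k\ge1}n_k^2\le\mathcal L_1/\chi$. Since $\|g_k\|\le2n_k$ by (14), assertion a) follows.

Moreover, $f(\tilde x_k)\le\mathcal L_1$ and $x_k-\tilde x_k\to0$. If $J$ is coercive, the iterates are therefore bounded. Their accumulation points are stationary by a), and they form a connected set because $z_k\to0$. This proves b).

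For c), let $x^\star$ be any minimizer. Put $e_k=x_k-x^\star$ and $U_k=\frac12\|(1-m)e_k+mz_{k-1}\|^2$. Since $U_{k+1}=\frac12\|(1-m)e_k+z_k\|^2$, equation (14) gives

$$U_{k+1}-U_k=-(1-m)\langle g_k,e_k\rangle+\tfrac12\big(\|z_k\|^2-m^2\|z_{k-1}\|^2\big). \tag{23}$$

This auxiliary sequence is standard; see [10]. By convexity, $\langle g_k,e_k\rangle\ge0$, so $U_{k+1}\le U_k+\frac12\|z_k\|^2$. Hence $U_k$ converges, and so does $\|e_k\|$. The iterates thus have an accumulation point, which is a minimizer by a). Taking this point as $x^\star$ gives $e_k\to0$.

### D. Proof of Proposition 2

With $Q=0$ and $q=0$, the scheme is unchanged when $(\phi,a)$ is replaced by $(\hat a\phi,a/\hat a)$. We may thus assume that $\hat a=1$. In this appendix, $h$ stands for $\theta\beta a$.

It suffices to find a periodic solution of (4). Indeed, the choice

$$\ell^{(0)}=V^t\big(x^{(0)}-(1-\theta)x^{(-1)}\big)/\theta-w$$

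makes (3) reproduce that solution, by Lemma 1. In the examples below, $VV^t$ is invertible and $J$ is bounded from below, so (H) holds.

Since $\phi''$ has bounded variation, it has limits at $\pm\infty$. These limits vanish because $\phi'(u)/u\to0$. Being nonconstant and bounded from below, $\phi$ is not concave, so $\phi''$ is positive at some point of continuity. Hence there are $u_0\in\mathbb R$, $r_0>0$, and $c_0\in(0,1]$ such that

$$\phi''\ge c_0\quad\text{on }[u_0-r_0,u_0+r_0].$$

In particular, $\mu\ne0$. The constants $c_0,c_1,c_2,K_0,\epsilon_0$ of this proof depend only on $\phi$.

*1) Period two.* Take $N=1$ and $J(x)=\phi(u_0+x)+\phi(u_0-x)$. For $r>0$, the sequence $(-1)^kr$ solves (4) if

$$h\,\frac{\phi'(u_0+r)-\phi'(u_0-r)}{2r}=2(1+m).$$

The left side is at least $hc_0$ at $r=r_0$, and it tends to $0$ as $r\to\infty$. A solution therefore exists whenever $h\ge4/c_0$, and it satisfies $J'(\pm r)\ne0$.

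For any fixed $\epsilon_0>0$, this settles the case $1-m\ge\epsilon_0$, provided that $C_\phi\ge4/(c_0\epsilon_0^{2/3})$. From now on, $1-m<\epsilon_0\le1$, where $\epsilon_0$ is chosen in step 5.

*2) Rotating orbits.* Identify $\mathbb R^2$ with $\mathbb C$. Let $K$ be a positive multiple of $4$, and let $\omega=2\pi/K$. The *family* $(r,u,\varphi)$ is the sum of the $K$ terms

$$\phi\big(u+r\operatorname{Re}(xe^{\mathrm i(\omega j+\varphi)})\big),\qquad j=0,\dots,K-1.$$

It contributes $Kr^2/2$ times the identity to $VV^t$. Its gradient at $x=e^{\mathrm i\omega k}$ is $\frac K2Z(r,u,\varphi)\,e^{\mathrm i\omega k}$, where

$$Z(r,u,\varphi)=\frac{2r}K\sum_{j=0}^{K-1}\phi'(y_j)\,e^{-\mathrm i(\omega j+\varphi)},\qquad y_j=u+r\cos(\omega j+\varphi).$$

Let $J$ be a finite sum of families. Then $x^{(k)}=e^{\mathrm i\omega k}$ solves (4) if and only if

$$h\sum Z=\Lambda\sum r^2,\qquad \Lambda=(1+m)(1-\cos\omega)-\mathrm i(1-m)\sin\omega, \tag{24}$$

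where the sums run over the families. Since $\Lambda\ne0$, the points of such an orbit are nonstationary. Note that $\omega^2/4\le\operatorname{Re}\Lambda\le\omega^2$.

We use three properties of $Z$.

- Changing $\varphi$ into $-\varphi$ conjugates $Z$. In particular, $Z$ is real for $\varphi=0$.
- Pairing $j$ with $j+K/2$ shows that $\operatorname{Re}Z/r^2$ is a weighted mean of secant slopes of $\phi'$, with weights $\frac2K\cos^2(\omega j+\varphi)$. It thus lies between the infimum and the supremum of $\phi''$ on $[u-r,u+r]$.
- Since $y_{j+1}-y_{j-1}=-2r\sin\omega\,\sin(\omega j+\varphi)$, summation over one period gives

$$\sum_{j=0}^{K-1}E(y_j,y_{j+1})=-\frac{K\sin\omega}2\operatorname{Im}Z. \tag{25}$$

*3) A family with nonzero imaginary part.* The Fourier transform of $\mu$ is continuous and not identically zero. It is therefore nonzero at $2\pi/l$ for some $l>0$. Let $P$ be the $1$-periodic function equal to $t(1-t)$ on $[0,1]$, and put

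$$T(y)=-\frac{l^2}2\int P\Big(\frac{t-y}l\Big)\,d\mu(t).$$

The first Fourier coefficient of $P$ is $-1/(2\pi^2)$, so that of the $l$-periodic function $T$ is nonzero. Hence $T$ is not constant. Choose $u_1\in\mathbb R$ and $t_1>0$ such that $T(u_1+lt_1)\ne T(u_1-lt_1)$.

Consider the family $(l/\omega,u_1,\omega t_1)$. Over one period, $(y_j)$ consists of one ascending run and one descending run, with steps of length at most $l$. For each fixed integer $j$, as $K\to\infty$,

$$y_{3K/4+j}\to u_1+l(j+t_1),\qquad y_{K/4+j}\to u_1-l(j+t_1).$$

By (13), the sum of the errors $E$ along either run is the $\mu$-integral of a function bounded by $l^2/8$. These functions converge pointwise, and dominated convergence gives

$$\sum_jE(y_j,y_{j+1})\to T(u_1+lt_1)-T(u_1-lt_1)\ne0.$$

By (25), there are $c_1>0$ and $K_0$ such that, for $K\ge K_0$, the two numbers $\operatorname{Im}Z(l/\omega,u_1,\pm\omega t_1)$ have opposite signs and modulus at least $c_1$.

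*4) The criterion.* Let $r_1=l/\omega$ and $M=\lceil4r_1^2/(c_0r_0^2)\rceil$, and set

$$D_0=r_1^2+Mr_0^2,\qquad D_1=2hD_0/\operatorname{Re}\Lambda.$$

Then $D_0\le c_2/\omega^2$ for some constant $c_2$. Choose $u_2$ so large that $h|\phi''|\le\frac12\operatorname{Re}\Lambda$ on $[u_2,\infty)$. Let $J$ be the sum of

- one family $(r_1,u_1,\varphi)$, with $|\varphi|\le\omega t_1$;
- $M$ copies of the family $(r_0,u_0,0)$;
- one family $(\rho,u_2+\rho,0)$, with $0\le\rho\le\sqrt{D_1}$.

The first two groups contribute at most $D_0$ to $\operatorname{Re}\sum Z$, and at least $c_0Mr_0^2-r_1^2\ge c_0D_0/2$. The last family satisfies $h|Z|\le\frac12\rho^2\operatorname{Re}\Lambda$. Only the first family contributes to $\operatorname{Im}\sum Z$.

Let $F(\varphi,\rho)=h\sum Z-\Lambda(D_0+\rho^2)$ be the residual of (24). Suppose that

$$K\ge K_0,\qquad hc_0\ge2\omega^2,\qquad c_1\omega^3\ge16c_2(1-m). \tag{26}$$

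Then, for all $\varphi$,

$$\operatorname{Re}F(\varphi,0)\ge(hc_0/2-\omega^2)D_0\ge0,\qquad \operatorname{Re}F(\varphi,\sqrt{D_1})\le hD_0-\tfrac12D_1\operatorname{Re}\Lambda=0.$$

Moreover, $D_0\le D_1$, so

$$|\operatorname{Im}\Lambda|\,(D_0+\rho^2)\le2(1-m)\omega D_1\le\frac{16c_2h(1-m)}{\omega^3}\le hc_1.$$

By step 3, $\operatorname{Im}F$ is therefore nonnegative on one of the sides $\varphi=\pm\omega t_1$ and nonpositive on the other.

The Poincaré–Miranda theorem [20] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if its first component has weakly opposite signs on one pair of opposite sides, and its second component does so on the other pair. Hence $F$ has a zero, and (24) holds.

*5) Choice of $K$.* Take the largest multiple of $4$ that satisfies the last inequality of (26). If $\epsilon_0$ is small enough, it exists, $K\ge K_0$, and

$$\omega\le2\big(16c_2(1-m)/c_1\big)^{1/3}.$$

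The middle inequality of (26) then follows from (9) when $C_\phi$ is large enough.

### E. Proof of Corollary 1

Since $1-m=\theta+\beta-\theta\beta$, the second assertion is Proposition 2.

For the first assertion, suppose that $\theta\beta a/\hat a\le(1-m)^{2/3}/\bar\nu$. Then $m\ge0$ and $h\le1$, so $\xi^2\le h/2\le1/2$. If $a\ge\hat a$, then

$$\nu_a\xi^3\le\nu(h/2)^{3/2}\le2^{-3/2}(1-m).$$

If $a<\hat a$, then $h=\theta\beta$ and $\sqrt{\theta\beta}\le\max\{\theta,\beta\}\le1-m$. Hence

$$\nu_a\xi^3\le2^{-3/2}\,\nu\,(\theta\beta a/\hat a)\sqrt{\theta\beta}\le2^{-3/2}(1-m).$$

In both cases, $\chi\ge(1-m)(2^{-1}-2^{-3/2})>0$, and Proposition 1 applies.

### F. Proof of Proposition 3

a) We have $B^{\hat a}\preceq\max\{1,a/\hat a\}B^a$. The smallest eigenvalue $\lambda$ of $(B^a)^{-1}H$ is thus at most $\max\{1,a/\hat a\}\hat\lambda$. On $\Gamma_{\rm e}$, this gives $\sigma\ge1-\theta\lambda>1-2\hat\lambda$.

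b) The minimizer is unique, so convergence follows from Proposition 1c). Convexity of $\phi$ gives $H\succeq2Q$, and the definition of $\hat\lambda$ gives $H\succeq VV^t/a$. Every eigenvalue $\lambda$ of $(B^a)^{-1}H$ therefore satisfies $\lambda\ge1/2$. It also satisfies $\theta^2\lambda\le h\le1/2$.

The roots of (12) have a positive sum and the product $m=(1-\theta)^2$. They satisfy $(1-\zeta_1)(1-\zeta_2)=\theta^2\lambda>0$. If they are not real, their modulus is $1-\theta$. Otherwise, $m\le\zeta_2\le\zeta_1<1$, and

$$1-\zeta_1\ge\frac{\theta^2\lambda}{1-m}\ge\frac\theta4.$$

Thus $\sigma\le1-\theta/4$, which is the stated bound.

c) We may assume that $\sigma<1$. Since $Q=0$, the number $\lambda=\hat\lambda a/\hat a$ is an eigenvalue of $(B^a)^{-1}H$. The corresponding roots satisfy

$$\frac{1-m}{\theta\beta\lambda}=\frac{1-\zeta_1\zeta_2}{(1-\zeta_1)(1-\zeta_2)}=\frac12\sum_{j=1}^2\frac{1+\zeta_j}{1-\zeta_j}\le\frac2{1-\sigma}.$$

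For a safe triple, Proposition 2 gives $\theta\beta\lambda<C_\phi(1-m)^{2/3}\hat\lambda$. Hence $(1-\sigma)(1-m)^{1/3}\le2C_\phi\hat\lambda$. Finally, $m\le\sigma^2\le\sigma$, so that $(1-\sigma)^{4/3}\le2C_\phi\hat\lambda$.

### G. Proof of Proposition 4

We keep the notation of Appendix C, so that $f_k=\theta^2\Delta_k$. By Lemma 1, (14) also holds at $k=0$, with $z_{-1}=0$. Define

$$\mathcal M_k=\mathcal L_k+\frac14U_k-\frac{1+m^2}{16}\|z_{k-1}\|^2,\qquad \mathcal D_k=n_k^2+\langle g_k,e_k\rangle\ge0.$$

*1) Decrease.* By (11), (21), and (23),

$$\mathcal M_{k+1}-\mathcal M_k\le-\frac{1-m}2n_k^2-\frac{1-m}4\langle g_k,e_k\rangle+\frac{1-m^2}8n_k^2\le-\frac\theta4\mathcal D_k. \tag{27}$$

*2) Lower bound.* By (11) and (20), $b\ge\frac{1+m}4-\frac5{32}$. Both $\mathcal L_k$ and $\mathcal M_k$ are therefore at least $f(\tilde x_k)+\frac1{32}\|z_{k-1}\|^2$.

Since $f\ge0$ has an $h$-Lipschitz gradient, the squared norm of this gradient is at most $2hf$. The descent lemma then gives

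$$f_k\le2f(\tilde x_k)+h\|x_k-\tilde x_k\|^2\le2f(\tilde x_k)+\tfrac18\|z_{k-1}\|^2.$$

Consequently,

$$f_k\le4\min\{\mathcal L_k,\mathcal M_k\}. \tag{28}$$

*3) Upper bound.* We estimate the terms of $\mathcal M_k$ separately.

- By (14), $-\frac\tau2\langle g_k,z_{k-1}\rangle\le\frac\tau2\langle z_k,z_{k-1}\rangle\le\frac12n_k^2$.
- By (11) and (17), $\tau\mathcal S(x_k,z_{k-1})\le\frac1{32}\|z_{k-1}\|^2$, which the last term of $\mathcal M_k$ absorbs.
- The coefficient of $\|z_{k-1}\|^2$ in (18) is at most $\frac12$.
- Since $1-m\le2\theta$, we have $\frac14U_k\le\theta^2\|e_k\|^2+\frac14\|z_{k-1}\|^2$.

With $\|z_{k-1}\|^2\le2n_k^2$, these bounds give $\mathcal M_k\le f_k+\theta^2\|e_k\|^2+2n_k^2$.

Convexity of $J(x)-x^tQx$ implies

$$\langle g_k,e_k\rangle\ge f_k+\theta^2e_k^tQe_k,\qquad f_0\ge\theta^2e_0^tQe_0.$$

Recall that $\|e\|^2=2e^tQe+|V^te|^2/a$, and note that $\mathcal M_0=f_0+\frac18(1-m)^2\|e_0\|^2$. It follows that

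$$\mathcal M_k\le2\mathcal D_k+\frac{\theta^2}a|V^te_k|^2,\qquad \mathcal M_0\le2f_0+\frac{\theta^2}{2a}|V^te_0|^2. \tag{29}$$

*4) Assertion a).* Convexity of $J(x)-|V^tx|^2/(2a)$ gives

$$\frac{\theta^2}a|V^te_k|^2\le\langle g_k,e_k\rangle,\qquad \frac{\theta^2}{2a}|V^te_0|^2\le f_0.$$

By (29), $\mathcal M_k\le3\mathcal D_k$ and $\mathcal M_0\le3f_0$. Then (27) yields $\mathcal M_k\le3(1-\theta/12)^kf_0$, and (28) gives the result.

*5) Assertion b).* By (21) and (28), $f_k\le4\mathcal L_0=4f_0$. Hence $|V^te_k|\le R$ for all $k$. From (27) and (29),

$$\mathcal M_{k+1}-\frac{\theta^2R^2}a\le\Big(1-\frac\theta8\Big)\Big(\mathcal M_k-\frac{\theta^2R^2}a\Big).$$

Thus $\mathcal M_k\le2(1-\theta/8)^kf_0+\theta^2R^2/a$, and (28) gives the result.
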